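# Which Entropy Explores? Optimal Regret in Markov Decision Processes from Regularization Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when regularization by itself drives exploration in an unknown average-reward Markov decision process (MDP). The learner estimates a model, solves a regularized linear program over the stationary distributions of that model, and follows the resulting policy. It uses no confidence sets, count-based bonuses or forced exploration. Our main result is that with the Burg entropy this learner attains the minimax regret $\tilde O(\sqrt{DSAT})$, up to an additive lower-order term, in every MDP with $S$ states, $A$ actions and diameter $D$. We also prove a lower bound for every separable regularizer and every choice of learning rates. It shows that the Shannon entropy suffers regret of order at least $\min\{T,e^{cD}\sqrt T\}$ on an MDP with four states, and it gives the exact dependence on $D$ for Tsallis entropies of index below $1/2$. Together, these results answer the question that closes the paper of Neu et al. (2017).

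## 1 Introduction

A learner in an unknown environment has to collect reward and information at the same time. The standard theoretical solution is optimism: act as if the best statistically plausible model were true. Over $T$ rounds in an MDP with $m$ state-action pairs and diameter $D$, no algorithm can guarantee regret of smaller order than $\sqrt{DmT}$ (Jaksch et al., 2010). The algorithms known to attain this rate are optimistic (Zhang and Ji, 2019; Boone and Zhang, 2024). In practice, exploration is far more often left to an entropy term in the objective.

Neu et al. (2017) showed that many entropy-based methods solve, exactly or approximately, a regularized linear program over stationary state-action distributions. They studied the Shannon entropy and the conditional entropy of these distributions, and in their experiments they ran regularized methods on a repeatedly re-estimated model. They left open whether such regularization provably helps to explore an unknown MDP.

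In this work we answer that question. Regularization alone can explore optimally, but not with either of those two entropies. The table summarizes our results, omitting logarithmic factors and additive terms that depend on $T$ only logarithmically. The lower bounds hold for all learning rates.

| Regularizer | Lower bound on regret | Upper bound on regret |
|---|---|---|
| Conditional entropy | $T$ for $T\le 2^{D-1}$ (folklore) | |
| Shannon entropy | $\min\{T,e^{cD}\sqrt T\}$ | |
| Tsallis entropy, $0<\alpha<1/2$ | $\sqrt{D^{1/(1-\alpha)}T}$ | $\sqrt{D^{1/(1-\alpha)}mT}$ |
| Burg entropy | $\sqrt{DmT}$ (Jaksch et al., 2010) | $\sqrt{DmT}$ |

To our knowledge, the last row gives the first minimax-optimal algorithm for communicating MDPs that does not rely on optimism. One version of it has no parameters. After a polynomial number of rounds, each individual policy that it deploys is near-optimal, which a regret bound alone does not imply. We also characterize the separable regularizers that learn in polynomial time, within a class that includes all those finite on the simplex.

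With a single state, the Burg rule is the inverse gap weighting of Abe and Long (1999) and Foster and Rakhlin (2020). Our induction over doubling periods is modeled on the analysis of that rule by Simchi-Levi and Xu (2022). Related rules for episodic MDPs are due to Foster et al. (2021) and Qian et al. (2024). The closest algorithm is that of Levy et al. (2023), who place a logarithmic barrier on the occupancy measures of an estimated episodic model. These analyses rely on resets and do not give the minimax rate for tabular MDPs. Also in the episodic setting, Li et al. (2024) use the barrier for reward-agnostic exploration, and Li and Tsuchiya (2026) and Zhang (2026) obtain minimax rates against adversarial losses.

Without resets, entropy-regularized policy optimization has been analyzed when every policy mixes and explores on its own (Abbasi-Yadkori et al., 2019; Wei et al., 2020). We assume neither. The policy used at time $t$ may need order $\sqrt t$ steps to mix, so the usual simulation lemma gives no useful bound. We replace it with a multiplicative comparison between the estimated and the true MDP.

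On the negative side, Cesa-Bianchi et al. (2017) showed that Boltzmann exploration with monotone learning rates is suboptimal in bandits. Zhang et al. (2021) argued that Rényi entropies suit reward-free exploration better than the Shannon objective of Hazan et al. (2019). The obstruction we identify comes from the dynamics, and no schedule of learning rates removes it.

Section 2 gives background, and Section 3 defines the learner. Section 4 explains how regularization produces coverage. Section 5 states the regret bounds, and the appendices contain the proofs.

**Notation.** For a distribution $p$ and a function $f$ on a finite set, both $pf$ and $\langle p,f\rangle$ denote the mean of $f$. We write $\mathrm{sp}(f)=\max f-\min f$, and $d(p,q)^2=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$ for the squared Hellinger distance. The positive constants $c,C$ depend at most on the regularizer and may change between occurrences. The same holds for polynomials written $\mathrm{poly}(\cdot)$.

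## 2 Preliminaries on regret in Markov decision processes

We consider an MDP with $S\ge2$ states and a set $\mathcal Z$ of $m$ state-action pairs. The available actions may depend on the state. In formulas involving a pair $z$, the letter $x$ denotes its state.

In round $t$ the learner plays $Z_t=(X_t,A_t)$. It then observes a reward $r_t\in[0,1]$ and a state $X_{t+1}$, drawn from a law that depends only on $Z_t$. The mean reward is $r(Z_t)$ and the next state has law $P(\cdot|Z_t)$. Both $r$ and $P$ are unknown. We write $PU(z)=\sum_yP(y|z)U(y)$.

**Assumption 1.** The diameter is at most $D$: from any state, any other state can be reached in expected time at most $D$.

Applying optional stopping along a fastest route from a minimizer of $U$ to a maximizer gives, for $b\ge0$,
$$PU(z)-U(x)\le b\ \ (\forall z)\quad\Longrightarrow\quad \mathrm{sp}(U)\le bD. \tag{1}$$

Let $\Delta(P)$ be the set of distributions $\mu$ on $\mathcal Z$ with $\sum_a\mu(y,a)=\sum_z\mu(z)P(y|z)$ for all $y$. The optimal average reward is $\rho^*=\max_{\mu\in\Delta(P)}\langle\mu,r\rangle$ (Puterman, 1994). Let $\mu^*$ be a maximizer. By duality there is a function $V^*$ with $\min V^*=0$ such that the *gap*
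$$g(z)=\rho^*+V^*(x)-r(z)-PV^*(z)$$
is nonnegative. For $\mu\in\Delta(P)$ we have $\langle\mu,g\rangle=\rho^*-\langle\mu,r\rangle$.

Put $H_*=\max\{1,\mathrm{sp}(V^*)\}$. Then $H_*\le D$ by (1), and $g\le2H_*$. By telescoping, the regret $\mathrm{Reg}_T=T\rho^*-\mathbb E\sum_{t\le T}r_t$ satisfies
$$\Big|\mathrm{Reg}_T-\mathbb E\sum_{t\le T}g(Z_t)\Big|\le H_*. \tag{2}$$

## 3 Regularized certainty equivalence: A convex-optimization view

Let $N_t(z)$ count the plays of $z$ before round $t$, and let $N_t(z,y)$ count those followed by $y$. Put $\tilde N_t=N_t+S$. The learner works in episodes, with no reset between them. At the first round $t_k$ of episode $k$ it forms the add-one estimates
$$\hat P_k(y|z)=\frac{N_{t_k}(z,y)+1}{\tilde N_{t_k}(z)},\qquad \hat r_k(z)=\frac{\sum_{t<t_k:\,Z_t=z}r_t}{\tilde N_{t_k}(z)}.$$
Given a regularizer $R$ and a learning rate $\eta_k>0$, it computes
$$\mu_k=\arg\max_{\mu\in\Delta(\hat P_k)}\Big\{\langle\mu,\hat r_k\rangle-\frac1{\eta_k}R(\mu)\Big\}. \tag{3}$$
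This is the Dual Averaging update of Neu et al. (2017), applied to the estimated model. The learner follows $\pi_k(a|x)\propto\mu_k(x,a)$ until some pair $z$ has been played $N_{t_k}(z)+1$ times in the episode. Hence every round $t$ of episode $k$ satisfies
$$N_t\le2N_{t_k}\quad\text{and}\quad t\le2t_k. \tag{4}$$
Our upper and lower bounds all concern this one scheme. Only $R$ and the learning rates vary.

We call $R$ *separable* if $R(\mu)=\sum_z\varphi(\mu(z))$, where $\psi=-\varphi'$ is continuous and strictly decreasing on $(0,1]$. Adding a constant to $\psi$ does not change (3), so we take $\psi\ge0$. The main examples are:

- the Shannon entropy, with $\psi(u)=\log(1/u)$;
- the Tsallis entropy of index $\alpha\in(0,1)$, with $\psi(u)=u^{\alpha-1}$;
- the Burg entropy, with $R(\mu)=-\sum_z\log\mu(z)$ and $\psi(u)=1/u$.

In the last case, $\mu_k$ is a point on the central path of the estimated linear program.

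**Proposition 1.** *If $\psi(u)\to\infty$ as $u\to0$, then $\mu_k>0$, and there are $\lambda_k$ and $V_k$ such that*
$$s_k(z):=\frac{\psi(\mu_k(z))}{\eta_k}=\lambda_k+V_k(x)-\hat r_k(z)-\hat P_kV_k(z)\qquad(\forall z). \tag{5}$$
*Moreover, $\lambda_k=\langle\mu,\hat r_k+s_k\rangle$ for every $\mu\in\Delta(\hat P_k)$.*

For the Burg entropy we get $\langle\mu_k,s_k\rangle=m/\eta_k$, and therefore
$$\sum_z\frac{\mu(z)}{\mu_k(z)}=m+\eta_k\langle\mu_k-\mu,\hat r_k\rangle\qquad(\forall\mu\in\Delta(\hat P_k)).$$
Thus, inside the model, the better a policy looks, the better $\mu_k$ covers it.

## 4 Exploration in regularized MDPs

We now transfer this coverage from the model to the true MDP. Fix $T$, put $\ell=\log(2mT)$, and consider the first $2T$ rounds. Define
$$e_k=\hat r_k-r+(\hat P_k-P)V^*,\qquad \sigma^2(z)=1+\mathrm{Var}_{P(\cdot|z)}(V^*).$$
For a suitable $\beta=CS\ell$, there is an event $\mathcal E$ of probability at least $1-1/(2T)$ on which, for all $k$ and $z$,
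$$d\big(\hat P_k(\cdot|z),P(\cdot|z)\big)^2\le\frac{\beta}{\tilde N_{t_k}(z)},\qquad |e_k(z)|\le C\sqrt{\frac{\sigma^2(z)\ell}{\tilde N_{t_k}(z)}}+\frac{H_*\beta}{\tilde N_{t_k}(z)}. \tag{6}$$
This fact and the four lemmas below are proved in Appendix A.

The first lemma moves a drift condition from one model to another. It gives up a factor of two, and in exchange the error is quadratic in the distance between the models.

**Lemma 1.** *Let $W$ map a finite set into $[0,B]$, and let $F=W-W^2/(4B)$. If $W(x)-pW=u-v$ with $u,v\ge0$, then for every distribution $p'$,*
$$F(x)-p'F\ge u/2-v-5B\,d(p,p')^2.$$

**Lemma 2.** *On $\mathcal E$, every model $\hat P_k$ has diameter at most $\hat D=2D(1+5\beta)$.*

The next lemma says that the regularized policy has no severe bottleneck in the model.

**Lemma 3.** *Suppose that $\mathcal E$ and (5) hold, and that $\langle\mu_k,s_k\rangle\le1$. Then $\mathrm{sp}(V_k)\le2\hat D$ and $s_k\le4\hat D$. For every $f\ge0$ with $\langle\mu_k,f\rangle=1$, the equation*
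$$Q(z)=f(z)-1+\sum_{y,a}\hat P_k(y|z)\pi_k(a|y)Q(y,a) \tag{7}$$
*has a solution with values in $[0,L_k]$. One can take $L_k=2S\hat D/\min_z\mu_k(z)$ in general, and $L_k=8S\hat D\eta_k$ for the Burg entropy. In both cases $\mu_k\ge1/L_k$.*

Finally, the real trajectory reproduces the model's averages up to a constant factor. Write $k(i)$ for the episode containing round $i$.

**Lemma 4.** *Fix $t\le T$ and $L\ge1$ with $t\ge C_0LSm\ell^2$, where $C_0$ is a large absolute constant. At the start of each episode $k$, let $f_k\ge0$ and $Q_k:\mathcal Z\to[0,L]$ be chosen to satisfy (7). Then on $\mathcal E$, outside an event of probability $(2mT)^{-7}$,*
$$\frac{3t}4\le\sum_{i=t}^{2t-1}f_{k(i)}(Z_i)\le\frac{5t}4.$$

The condition on $t$ is linear in $L$. This matters because $L$ will grow like $\sqrt t$.

## 5 Regret bounds

### 5.1 Dual Averaging with the Burg entropy

The following theorem, proved in Appendix B, is our main result. Since $D$ is any upper bound on the diameter, the condition $H\le D$ is not restrictive.

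**Theorem 1.** *Run (3) with the Burg entropy and $\eta_k=\sqrt{mt_k/H}$, where $1\le H\le D$. The following hold for every $T$.*

*(a) The regret satisfies*
$$\mathrm{Reg}_T\le C\,(H+H_*\ell)\sqrt{\frac{mT}{H}}+C\,D^3S^7m^3\ell^7 .$$

*(b) With probability at least $1-1/T$, for all $t$ with $\mathrm{poly}(D,m,\ell)\le t\le T$, the policy used in round $t$ has true average reward at least $\rho^*-C(H+H_*\ell)\sqrt{m/(Ht)}$.*

*(c) If $H$ is replaced in episode $k$ by the diameter of $\hat P_k$, then*
$$\mathrm{Reg}_T\le C\ell\sqrt{DmT}+\mathrm{poly}(D,m,\ell),$$
*and (b) holds with $H$ equal to the true diameter.*

Taking $H$ of order $H_*$ gives the leading term $\tilde O(\sqrt{H_*mT})$. The version in (c) needs no knowledge of $D$, $H_*$ or $T$, and its leading term matches the lower bound of Jaksch et al. (2010) up to the factor $\ell$.

### 5.2 Dual Averaging with other separable regularizers

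The reason other regularizers do worse is simple. A rare action $z$ earns the regularization gain $\psi(\mu(z))$ for one step. It may also send the process, for about $D$ steps, to states that are already common. The regularizer then suppresses $z$ until $\psi(\mu(z))$ is of order $D$. Both effects scale with $1/\eta_k$, so the learning rate cannot separate them. Appendix C turns this observation into the following bound.

**Theorem 2.** *For every separable regularizer there are $c,C>0$ with the following property. Suppose that*
$$D\ge C,\qquad 0<\varepsilon\le c/D,\qquad \psi(\varepsilon)\le cD,\qquad T\ge C/\varepsilon .$$
*Then there is an ergodic MDP with four states, five state-action pairs and diameter at most $D$ on which*
$$\mathrm{Reg}_T\ge c\sqrt{T/\varepsilon}$$
*for every history-dependent choice of learning rates.*

For the Shannon entropy, take $\varepsilon=\max\{e^{-cD},C/T\}$. After adjusting the constants, this gives
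$$\mathrm{Reg}_T\ge c\min\{T,\ e^{cD}\sqrt T\}\qquad\text{for all }D\ge C,\ T\ge CD.$$
The exponential factor therefore multiplies the leading term and does not vanish after an initial phase.

For the Tsallis entropy, the choice $\varepsilon=(cD)^{-1/(1-\alpha)}$ gives regret at least $c\sqrt{D^{1/(1-\alpha)}T}$. For $\alpha<1/2$ this dependence on $D$ and $T$ is exact up to logarithms.

**Proposition 2.** *Let $0<\alpha<1/2$, $\kappa=1-\alpha$ and $\eta_k=m^\kappa D^{-1/(2\kappa)}\sqrt{t_k/m}$. With the Tsallis entropy of index $\alpha$,*
$$\mathrm{Reg}_T\le C\ell^{\kappa/(2\kappa-1)}\sqrt{D^{1/\kappa}mT}+\mathrm{poly}(D,m,\ell).$$

Say that $R$ *learns in polynomial time* if, for all $D$, $m$ and $\epsilon\in(0,1)$, some rule for the learning rates guarantees $\mathrm{Reg}_T\le\epsilon T$ whenever $T\ge\mathrm{poly}(D,m,1/\epsilon)$.

**Corollary 1.** *Let $R$ be separable with $\sup_uu\psi(u)<\infty$. This includes the Burg entropy and every separable regularizer that is finite on the simplex.*

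*(a) $R$ learns in polynomial time if and only if*
$$\liminf_{u\to0}\frac{\log\psi(u)}{\log(1/u)}>0.$$

*(b) If some learning rates guarantee $\mathrm{Reg}_T\le C\ell^C\sqrt{DmT}+\mathrm{poly}(D,m,\ell)$, then $\psi(u)\ge1/\big(u\,\mathrm{poly}(\log(1/u))\big)$ for small $u$.*

Within this class, a minimax-optimal regularizer must therefore behave like the Burg entropy near zero, up to logarithmic factors.

### 5.3 Dual Averaging with the conditional entropy

For completeness we recall the combination lock (Whitehead, 1991; Osband et al., 2016). The states are $1,\dots,S$, and play starts at state $1$. One action returns to state $1$. The other moves from $x$ to $\min\{x+1,S\}$ and pays $1$ at state $S$. All other rewards are zero, so $\rho^*=1$ and the diameter is $S-1$.

Until state $S$ is reached, $\hat r_k=0$. With the conditional entropy, (3) then returns the uniform policy for every learning rate. That policy reaches state $S$ within $T$ rounds with probability at most $T2^{1-S}$. Hence $\mathrm{Reg}_T\ge T/2$ for $T\le2^{S-2}$.

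## 6 Conclusion

The regularized linear program is enough to explore an unknown MDP at the optimal rate. What decides the outcome is how fast the slope of the regularizer grows near zero. Logarithmic growth costs a factor exponential in the diameter, polynomial growth gives polynomial learning time, and growth like $1/u$ gives the minimax rate.

Several questions remain. The additive term in Theorem 1 is large, and we have not optimized it. Unlike Boone and Zhang (2024), we do not treat weakly communicating MDPs, and we need the order of $H_*$ to obtain $\sqrt{H_*}$ in place of $\sqrt D$. Theorem 2 concerns Dual Averaging and does not cover Mirror Descent, whose iterates depend on the whole sequence of estimated models.

## References

- Y. Abbasi-Yadkori, P. Bartlett, K. Bhatia, N. Lazic, C. Szepesvári and G. Weisz. POLITEX: Regret bounds for policy iteration using expert prediction. ICML, 2019.
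- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- M. G. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
- V. Boone and Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. NeurIPS, 2024.
- N. Cesa-Bianchi, C. Gentile, G. Lugosi and G. Neu. Boltzmann exploration done right. NeurIPS, 2017.
- D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv, 2021.
- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- E. Hazan, S. Kakade, K. Singh and A. Van Soest. Provably efficient maximum entropy exploration. ICML, 2019.
- T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.
- O. Levy, A. Cohen, A. Cassel and Y. Mansour. Efficient rate optimal regret for adversarial contextual MDPs using online function approximation. ICML, 2023.
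- G. Li, Y. Yan, Y. Chen and J. Fan. Minimax-optimal reward-agnostic exploration in reinforcement learning. COLT, 2024.
- M. Li and T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
- G. Neu, V. Gómez and A. Jonsson. A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798, 2017.
- I. Osband, B. Van Roy and Z. Wen. Generalization and exploration via randomized value functions. ICML, 2016.
- M. Puterman. *Markov Decision Processes.* Wiley, 1994.
- J. Qian, H. Hu and D. Simchi-Levi. Offline oracle-efficient learning for contextual MDPs via layerwise exploration-exploitation tradeoff. NeurIPS, 2024.
- D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. Mathematics of Operations Research, 2022.
- C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo, H. Sharma and R. Jain. Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. ICML, 2020.
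- S. Whitehead. A complexity analysis of cooperative mechanisms in reinforcement learning. AAAI, 1991.
- C. Zhang, Y. Cai, L. Huang and J. Li. Exploration by maximizing Rényi entropy for reward-free RL framework. AAAI, 2021.
- M. Zhang. B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
- Z. Zhang and X. Ji. Regret minimization for reinforcement learning by evaluating the optimal bias function. NeurIPS, 2019.

## Appendix A. Supporting technical results

Throughout, we realize the observations at each pair as an i.i.d. sequence that is read one entry per play.

The identity $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$ and the Cauchy–Schwarz inequality give
$$|p'f-pf|\le2d(p,p')\sqrt{p(f^2)}+d(p,p')^2\|f\|_\infty . \tag{8}$$
By centering $f$, we may replace $p(f^2)$ and $\|f\|_\infty$ with $\mathrm{Var}_p(f)$ and $\mathrm{sp}(f)$.

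### A.1 The proofs of Proposition 1 and of (6)

The polytope $\Delta(\hat P_k)$ contains a strictly positive point, namely the stationary distribution of the uniform policy. At a point with a zero coordinate, the objective either equals $-\infty$ or has slope $+\infty$ toward that positive point. Hence $\mu_k>0$, and (5) is the Lagrange condition. Averaging (5) under $\mu\in\Delta(\hat P_k)$ cancels $V_k$ and gives the formula for $\lambda_k$.

For (6), fix $z$ and a sample size $N\le2T$. The first bound is trivial for $N\le S$, because $d^2\le2$. Otherwise let $\bar P$ be the empirical distribution. By the method of types, $N\cdot\mathrm{KL}(\bar P\|P)\le S\log(N+1)+8\ell$ with probability at least $1-e^{-8\ell}$. The first bound follows from $d^2\le\mathrm{KL}$ and $d(\hat P,\bar P)^2\le\|\hat P-\bar P\|_1\le2S/(N+S)$.

Next, $(N+S)e_k(z)$ is a sum of $N$ centered i.i.d. variables, plus a term of size at most $2SH_*$. The variables have size at most $2H_*$ and variance at most $2\sigma^2(z)$. Bernstein's inequality gives the second bound. A union bound over $z$ and $N$ finishes the proof. ∎

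### A.2 The proof of Lemma 1

The function $\chi(w)=w-w^2/(4B)$ has slope in $[1/2,1]$ on $[0,B]$. Therefore
$$F(x)-pF=\chi(W(x))-\chi(pW)+\frac{\mathrm{Var}_pW}{4B}\ge\frac u2-v+\frac{\mathrm{Var}_pW}{4B}.$$
Also $\mathrm{Var}_pF\le\mathrm{Var}_pW$. With $d=d(p,p')$, inequality (8) gives
$$|p'F-pF|\le2d\sqrt{\mathrm{Var}_pW}+Bd^2\le\frac{\mathrm{Var}_pW}{4B}+5Bd^2 .$$
Subtracting the second display from the first proves the claim. ∎

### A.3 The proof of Lemma 2

Fix a target $y$, and let $W(x)\in[0,D]$ be the least expected time to reach $y$ from $x$ in the true MDP. Each $x\ne y$ has a pair $z$ with $W(x)-PW(z)=1$. By Lemma 1 and (6),
$$F(x)-\hat P_kF(z)\ge\frac12-\frac{5D\beta}{\tilde N_{t_k}(z)}.$$
Let $G(x)=F(x)+5D\beta\,\mathbb 1\{x\ne y\}$. Since $\hat P_k(y|z)\ge1/\tilde N_{t_k}(z)$, we get $G(x)-\hat P_kG(z)\ge1/2$ for all $x\neq y$. As $G\ge0$, these actions reach $y$ in the model in expected time at most $2\max G\le\hat D$. ∎

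### A.4 The proof of Lemma 3

We drop the index $k$. By Proposition 1 we have $\lambda\le2$, so $\hat PV-V\le2$. Lemma 2 and (1) give $\mathrm{sp}(V)\le2\hat D$. Then (5) gives $s\le2+2\hat D\le4\hat D$.

For a nonempty proper set $\mathcal B$ of states, define the flow into $\mathcal B$ by
$$J(\mathcal B)=\sum_{z:\,x\notin\mathcal B}\mu(z)\hat P(\mathcal B|z).$$
For $x\notin\mathcal B$ we have $\hat P(\mathcal B|z)\le J(\mathcal B)/\mu(z)$. Applying (1) to $\mathbb 1_{\mathcal B}$ gives $J(\mathcal B)\ge\min\mu/\hat D$.

For the Burg entropy the same inequality reads $\hat P(\mathcal B|z)\le\eta J(\mathcal B)s(z)$. By (5), the function $V'=V+\mathbb 1_{\mathcal B}/(\eta J(\mathcal B))$ still satisfies $\hat PV'-V'\le2$. Hence
$$\frac1{\eta J(\mathcal B)}=\mathrm{sp}(V'-V)\le4\hat D.$$

Equation (7) is the Poisson equation of an irreducible chain with stationary law $\mu$, so it has a solution $Q$. Let $U(x)=\sum_a\pi(a|x)Q(x,a)$. Under $\pi$ and $\hat P$, the expected one-step increase of $U$ is at most $1$, because $f\ge0$.

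Let $u_1<u_2$ be consecutive values of $U$, and put $\mathcal B=\{U\le u_1\}$. The expected increase of $\min\{U,u_2\}$ is at most $1$ on $\mathcal B$. Off $\mathcal B$, it is at most $-(u_2-u_1)$ times the probability of entering $\mathcal B$. Its stationary average is zero, so $u_2-u_1\le1/J(\mathcal B)$. Summing over consecutive values gives
$$\mathrm{sp}(Q)\le\mathrm{sp}(U)+\max f\le\frac{S}{\min_{\mathcal B}J(\mathcal B)}+\frac1{\min\mu}.$$
This is at most $L_k$ in both cases, where for the Burg entropy we use $1/\mu=\eta s\le4\eta\hat D$. Finally, shift $Q$ so that its minimum is zero. ∎

### A.5 The proof of Lemma 4

All sums run over $t\le i<2t$. With $k=k(i)$, put $f_i=f_k(Z_i)$, $q_i=Q_k(Z_i)$ and $q_i'=Q_k(Z_{i+1})$. If round $i$ ends an episode, define $q_i'$ using an auxiliary action drawn from $\pi_k(\cdot|X_{i+1})$. By (7), the mean of $q_i'$ in the model is $\bar q_i=q_i-f_i+1\in[0,L]$.

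Let $\xi_i=(q_i'-\bar q_i)/L\in[-1,1]$ and $d_i=d(\hat P_k(\cdot|Z_i),P(\cdot|Z_i))$. Let $\mathbb E_i$ denote the true expectation given the history through $Z_i$, and put $v_i=\mathbb E_i\xi_i^2$. The model mean of $\xi_i$ is zero, so (8) gives $|\mathbb E_i\xi_i|\le2d_i\sqrt{v_i}+d_i^2$.

Take $0<\theta\le1/4$ and predictable weights $w_i\in[-1,1]$. Using $e^{y-y^2}\le1+y$ for $|y|\le1/2$, we get
$$e^{\theta w_i\xi_i-2\theta^2\xi_i^2}\le(1+\theta w_i\xi_i)e^{-\theta^2\xi_i^2}\le1+\theta w_i\xi_i-\theta^2\xi_i^2/2.$$
The conditional mean of the right side is at most
$$1+2\theta d_i\sqrt{v_i}+\theta d_i^2-\theta^2v_i/2\le e^{3d_i^2}.$$
Let $K$ be the number of episodes that meet $[t,2t)$, and put $\Gamma=K+8\ell+3\sum d_i^2$. Markov's inequality for the resulting supermartingale shows that, with probability at least $1-e^{-8\ell}$,
$$\sum w_i\xi_i\le2\theta\sum\xi_i^2+\Gamma/\theta. \tag{9}$$

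We use (9) three times. First, note that
$$L^2\xi_i^2=(q_i'^2-q_i^2)+(q_i^2-\bar q_i^2)-2L\bar q_i\xi_i .$$
The first bracket telescopes within each episode, and the second is at most $2Lf_i$. Applying (9) with $w_i=-\bar q_i/L$ and $\theta=1/8$ gives
$$\sum\xi_i^2\le K+\frac2L\sum f_i+\frac12\sum\xi_i^2+16\Gamma,\qquad\text{so}\qquad\sum\xi_i^2\le\frac4L\sum f_i+34\Gamma.$$
Next, $f_i-1=(q_i-q_i')+L\xi_i$. Applying (9) with $w_i=\pm1$ and $\theta=1/80$ gives
$$\Big|\sum f_i-t\Big|\le\frac1{10}\sum f_i+82L\Gamma,\qquad\text{so}\qquad\Big|\sum f_i-t\Big|\le\frac t9+92L\Gamma.$$

Each completed episode doubles some $N(z)+1$, so $K\le Cm\ell$. On $\mathcal E$, (4) and (6) give $\sum d_i^2\le2\beta\sum1/\tilde N_i(Z_i)\le C\beta m\ell$. Thus $\Gamma\le CSm\ell^2$, and the claim follows for large $C_0$. ∎

## Appendix B. The upper bounds

*Period $t$* is the set of rounds $[t,2t)$, where $t\le T$ is a power of two. Its episodes are those that meet it. We work on $\mathcal E$ throughout.

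### B.1 What happens in one period

Fix a period $t$ and a number $L$ with $t\ge C_0LSm\ell^2$. Suppose that every episode of the period has $\langle\mu_k,s_k\rangle\le1$ and $L_k\le L$. We claim that, outside the exceptional events of Lemma 4,
$$\sum_{i=t}^{2t-1}g(Z_i)\le\frac{5t}4\max_k\langle\mu_k,g\rangle, \tag{10}$$
$$N_{2t}(z)^{-\kappa}\le\frac{16}{t^\kappa}\cdot\frac1t\sum_{i=t}^{2t-1}\mu_{k(i)}(z)^{-\kappa}\qquad(\forall z,\ 0<\kappa\le1). \tag{11}$$
Whenever we apply Lemma 4, we replace $f_k$ by $1$ in any episode where (7) has no solution in $[0,L]$. By Lemma 3, this does not happen in the period under our hypotheses.

For (10), take $f_k=g/\langle\mu_k,g\rangle$. The case $g\equiv0$ is trivial.

For (11), consider each power of two $\theta\in[1/(2T),1]$. Take $f_k=\mathbb 1_z/\mu_k(z)$ if $\mu_k(z)\ge\theta$, and $f_k=1$ otherwise. If $\mu_{k(i)}(z)\ge\theta$ in at least half of the rounds, Lemma 4 gives $N_{2t}(z)/\theta\ge t/4$.

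Now let $\theta_0^{-\kappa}$ be twice the average appearing in (11). By Markov's inequality and Lemma 3, $\mu_{k(i)}(z)\ge\max\{\theta_0,1/L\}$ in at least half of the rounds. Rounding this threshold down to a power of two gives $N_{2t}(z)\ge t\theta_0/8$, which implies (11).

Each proof below applies Lemma 4 at most $8mT^2$ times. The total failure probability, including that of $\mathcal E$, is thus at most $1/T$. By (2), failure adds at most $2H_*$ to the regret.

### B.2 Accuracy implies coverage

Let $\mathcal F_t$ be the union of the polytopes $\Delta(P')$ over all $P'$ with
$$d\big(P'(\cdot|z),P(\cdot|z)\big)^2\le2\beta/\tilde N_t(z)\qquad(\forall z).$$
These sets appear only in the analysis. They shrink as $t$ grows. By (4) and (6), $\mathcal F_t$ contains $\Delta(P)$ and every $\mu_k$ of period $t$.

Set $\kappa=1$, except in Section B.4. For an episode $k$ of period $t$, define
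$$c_t(\mu)=\langle\mu,\tilde N_t^{-\kappa}\rangle,\qquad \mathrm{Err}_k(\mu)=\langle\mu,|e_k|\rangle+120\hat D\beta\,c_t(\mu).$$

**Lemma 5.** *Suppose that $\langle\mu_k,s_k\rangle\le\min\{1,\varepsilon\}$, and that $\mathrm{Err}_k(\mu)\le\frac12\langle\mu,g\rangle+\varepsilon$ for all $\mu\in\mathcal F_t$. Then*
$$\langle\mu_k,g\rangle\le8\varepsilon\qquad\text{and}\qquad\langle\mu,s_k\rangle\le3\langle\mu,g\rangle+6\varepsilon\quad(\forall\mu\in\mathcal F_t).$$

*Proof.* The function $W=V_k-V^*$ has span at most $3\hat D$. By (5),
$$W(x)-\hat P_kW(z)=s_k(z)-g(z)-(\lambda_k-\rho^*)+e_k(z). \tag{12}$$
Averaging under $\mu_k$ makes the left side vanish, so
$$\lambda_k-\rho^*\le2\varepsilon-\tfrac12\langle\mu_k,g\rangle. \tag{13}$$

Let $\mu\in\mathcal F_t$ be stationary for a kernel $P'$ as above. At each $z$, the squared distance between $P'$ and $\hat P_k$ is at most $8\beta/\tilde N_t(z)$. Shift $W$ into $[0,3\hat D]$, apply Lemma 1 to (12), and average under $\mu$. The average of $F-P'F$ is zero, so
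$$\langle\mu,s_k\rangle+(\rho^*-\lambda_k)^+\le2\big(\langle\mu,g\rangle+(\lambda_k-\rho^*)^++\mathrm{Err}_k(\mu)\big). \tag{14}$$
If $\lambda_k<\rho^*$, then (14) at $\mu^*$ gives $\rho^*-\lambda_k\le2\varepsilon$. Otherwise this inequality is trivial. Together with (13), it proves the first claim. Substituting (13) into (14) proves the second. ∎

We also need a stationary version of the total-variance bound (cf. Azar et al., 2017):
$$\langle\mu,\sigma^2\rangle\le5H_*+36H_*^2\beta\,c_t(\mu)\qquad(\forall\mu\in\mathcal F_t). \tag{15}$$
To prove it, put $U=\max V^*-V^*$ and $v(z)=\mathrm{Var}_{P(\cdot|z)}U$. Since $U(x)-PU(z)\le1$, we have
$$v(z)\le P(U^2)(z)-U(x)^2+2H_*.$$
Let $\mu$ be stationary for $P'$, and let $d$ be the distance between $P$ and $P'$ at $z$. By (8),
$$|(P-P')(U^2)(z)|\le4H_*d\sqrt{v(z)}+H_*^2d^2\le v(z)/2+9H_*^2d^2.$$
Averaging under $\mu$ gives $\langle\mu,v\rangle\le4H_*+18H_*^2\langle\mu,d^2\rangle$, and (15) follows.

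### B.3 The proof of Theorem 1

**Part (a).** Put $\eta(t)=\sqrt{mt/H}$ and $a_t=t/\eta(t)=\sqrt{Ht/m}$. The only property of the learning rates that we use is that the episodes of period $t$ satisfy
$$\eta(t)/4\le\eta_k\le4\eta(t). \tag{16}$$

Let $T_0$ be the least power of two above $CS^4m^3\hat D^2\ell^4$, for a large $C$. We may assume $T\ge2T_0$, since the bound is otherwise trivial. For $t\ge T_0$ we have $m/\eta_k\le1$, and $a_t$ exceeds a large multiple of $S^2m\hat D\ell^2$. Hence Section B.1 applies with $L=32S\hat D\eta(t)$. Since $1/\mu_k=\eta_ks_k$, inequality (11) gives, for every distribution $\mu$,
$$a_{2t}\,c_{2t}(\mu)\le100\max_k\langle\mu,s_k\rangle, \tag{17}$$
where the maximum is over the episodes of period $t$.

We prove by induction over $t=2T_0,4T_0,\dots$ that
$$a_t\,c_t(\mu)\le300\langle\mu,g\rangle+b_t\qquad(\forall\mu\in\mathcal F_t), \tag{18}$$
for a deterministic sequence $b_t$ defined along the way. By (17) and $s_k\le4\hat D$, we can start with $b_{2T_0}=400\hat D$.

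Assume (18) at $t$. By (4), (6), (15) and the Cauchy–Schwarz inequality, every $\mu\in\mathcal F_t$ satisfies
$$\mathrm{Err}_k(\mu)\le C\sqrt{H_*\ell\,c_t(\mu)}+C\hat D\beta\,c_t(\mu)\le\frac{a_tc_t(\mu)}{2400}+\frac{CH_*\ell}{a_t}.$$
The last step uses that $a_t$ exceeds a large multiple of $\hat D\beta$. Also $\langle\mu_k,s_k\rangle=m/\eta_k\le4H/a_t$. Thus Lemma 5 applies with
$$\varepsilon_t=\frac{b_t}{2400}+\frac{C(H+H_*\ell)}{a_t}.$$
Its second conclusion, together with (17) and $\mathcal F_{2t}\subseteq\mathcal F_t$, gives (18) at $2t$ with $b_{2t}=600\varepsilon_t$. This closes the induction.

The resulting recursion is $\varepsilon_{2t}=\varepsilon_t/4+C(H+H_*\ell)/a_{2t}$. Since $a_{2t}=\sqrt2a_t$, it gives
$$\varepsilon_t\le C\hat D\,(T_0/t)^2+C(H+H_*\ell)/a_t. \tag{19}$$
By Lemma 5 and (10), the gaps in period $t$ sum to at most $10t\varepsilon_t$. The rounds before $2T_0$ contribute at most $4H_*T_0$. Summing over periods and using (2), we obtain
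$$\mathrm{Reg}_T\le C\hat DT_0+C(H+H_*\ell)\sqrt{mT/H}.$$
Since $\hat D\le CDS\ell$, this proves (a).

**Part (b).** Let $k$ be an episode of period $t$, and assume $g\not\equiv0$. The policy $\pi_k$ has full support, so it has a unique stationary distribution $\mu$ in the true MDP. Its suboptimality is $\langle\mu,g\rangle$, and $\mu\in\mathcal F_t$.

Apply Lemma 1 on $\mathcal Z$ to the solution of (7) for $f=g/\langle\mu_k,g\rangle$, and average under $\mu$. This gives $\langle\mu,f\rangle\le2+20L\beta c_t(\mu)$. By Lemma 5 and (18),
$$\langle\mu,g\rangle\le16\varepsilon_t+\frac{160L\beta\varepsilon_t}{a_t}\big(300\langle\mu,g\rangle+2400\varepsilon_t\big).$$
For $t\ge\mathrm{poly}(D,m,\ell)$, the second term of (19) dominates the first. Then $L\varepsilon_t\le CS\hat DmD\ell$, whereas $a_t\ge\sqrt{t/m}$. After enlarging the polynomial, the fraction above is at most $1/600$. Hence $\langle\mu,g\rangle\le40\varepsilon_t$, which proves (b).

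**Part (c).** Take $D$ to be the exact diameter, and let $H_k\in[1,\hat D]$ be the diameter of $\hat P_k$. Let $T_1$ be the least power of two above $T_0+Cm\hat D^4$.

In period $T_1$ we have $m/\eta_k\le1$ and $\eta_k\le\sqrt{2mT_1}$, so (11) applies. It gives
$$N_{2T_1}(z)\ge c\sqrt{T_1/m}\,/\hat D\ge160D\beta\qquad(\forall z).$$
From round $2T_1$ on, the squared distances in (6) are therefore at most $1/(80D)$.

Apply Lemma 1 to the optimal hitting times, as in Section A.3. The resulting drift is at least $1/4$, so $H_k\le4D$. Exchanging the roles of the two models gives $D\le4H_k$. Thus (16) holds with $H=D$ for $t\ge2T_1$. The proofs of (a) and (b) now apply with $2T_1$ in place of $T_0$. ∎

### B.4 The proof of Proposition 2

Now $\kappa=1-\alpha\in(1/2,1)$. Define
$$\tau_t=D^{1/(2\kappa)}\sqrt{m/t},\qquad\eta(t)=\frac{m^\kappa}{\tau_t},\qquad a_t=\frac{t^\kappa}{\eta(t)},\qquad q=\frac{2\kappa}{2\kappa-1}.$$
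Then $a_t=D^{1/(2\kappa)}(t/m)^{\kappa-1/2}$ and $(D/a_t)^{q-1}=\tau_t$.

By concavity, $\langle\mu_k,s_k\rangle\le m^\kappa/\eta_k\le2\tau_t$. Once this is at most one, Lemma 3 gives $\mu_k\ge(4\eta_k\hat D)^{-1/\kappa}$. Hence $L_k\le\mathrm{poly}(D,m,\ell)\,t^{1/(2\kappa)}$. Since $1/(2\kappa)<1$, Section B.1 applies for all $t\ge T_0$, where now $T_0=\mathrm{poly}(D,m,\ell)$. Inequality (17) follows from (11) and $\mu_k^{-\kappa}=\eta_ks_k$.

Young's inequality with exponents $2\kappa$ and $q$ gives
$$C\sigma\sqrt{\ell/\tilde N_t}\le10^{-4}a_t\tilde N_t^{-\kappa}+C'(\sigma\sqrt\ell)^qa_t^{1-q}.$$
By (15) and $\sigma\le2D$, we have $\langle\mu,\sigma^q\rangle\le CD^{q-1}+CD^q\beta c_t(\mu)$ on $\mathcal F_t$. Since $a_t$ grows as a positive power of $t$, a large enough polynomial $T_0$ ensures
$$\mathrm{Err}_k(\mu)\le a_tc_t(\mu)/2400+C\ell^{q/2}\tau_t .$$
The induction (18) now runs with $\varepsilon_t=b_t/2400+C\ell^{q/2}\tau_t$. It yields $\varepsilon_t\le C\hat D(T_0/t)^2+C\ell^{q/2}\tau_t$. Summing $10t\varepsilon_t$ over the periods proves the claim. ∎

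## Appendix C. The lower bound and the characterization

### C.1 The proof of Theorem 2

Put $\delta=5/D$, $n=\lceil10\varepsilon T\rceil$ and $\gamma=1/\sqrt n$. By the choice of $c$ and $C$, we may assume that $\delta$ is as small as needed, that $n$ is as large as needed, and that $n\le\delta T/100$.

**The MDP.** The states are $0,1,2,3$, with deterministic rewards $3/4,1,0,1$. Play starts at state $0$.

- Each state $i\in\{1,2,3\}$ has one action. It moves to $i+1$ modulo $4$ with probability $\delta/w_i$, where $w=(1,1,2)$, and otherwise stays.
- At state $0$, action $\mathsf a$ moves to state $1$.
- At state $0$, action $\mathsf b$ moves to states $1,2,3$ with probabilities $\frac17,\ \frac47-\gamma,\ \frac27+\gamma$.

Every policy induces an irreducible aperiodic chain. The diameter is at most $4/\delta+1\le D$.

Let $h=(0,0,-\frac1{4\delta},\frac1{2\delta})$. The function $r(z)+Ph(z)-h(x)-\frac34$ equals $\frac{3\gamma}{4\delta}$ at $\mathsf b$ and vanishes at all other pairs. So always playing $\mathsf a$ earns $3/4$ on average. Always playing $\mathsf b$ returns to state $0$ in mean time at most $4/\delta$, and so earns at least $3/4+3\gamma/16$.

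Thus $\mathsf b$ is optimal, and $g$ vanishes except at $\mathsf a$. The mean return time under $\mathsf a$ exceeds $4/\delta$, so
$$g(\mathsf a)\ge\frac{3\gamma}{4\delta}. \tag{20}$$

**Three independent events.** Let $M$ be a large absolute constant, and put $N_0=\lceil n/(10\delta)\rceil$. At the $j$-th visit to state $0$, let the learner play $\mathsf b$ exactly when an independent uniform variable $U_j$ falls below $\pi_k(\mathsf b|0)$.

1. For all $N\in[n,4n]$, the first $N$ samples of $\mathsf b$ enter state $1$ a number of times within $\sqrt n$ of $N/7$. They enter state $2$ a number of times within $\sqrt n$ of $4N/7+M\sqrt n$.
2. For $i=1,2,3$ and all $N\ge N_0$, the frequency of exits among the first $N$ samples of state $i$ is within $20\delta/\sqrt n$ of $\delta/w_i$.
3. At most $n$ of the variables $U_j$ with $j\le\delta T$ are below $5\varepsilon/\delta$.

For the first event, center the two counts at $N/7$ and $4N/7$ and divide them by $\sqrt n$. By Donsker's theorem they converge, as functions of $N/n$, to a nondegenerate planar Brownian motion with constant drift. Their law does not involve $\delta$. For large $n$, the first event therefore has probability at least a positive constant that depends only on $M$.

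Sample means form a reverse martingale. By the $L^2$ maximal inequality, the second event fails with probability at most $3\delta n/(400N_0\delta^2)\le3/40$. By Markov's inequality, the third event has probability at least $1/2$.

We work on the intersection of the three events, whose probability is at least an absolute constant.

**Claim.** *If $N_{t_k}(\mathsf b)\in[n,4n]$, then $\pi_k(\mathsf b|0)\le5\varepsilon/\delta$, whatever the value of $\eta_k$.*

*The feasible set.* By the first event, each of the states $1,2,3$ has been left at least $n/7-\sqrt n-1\ge n/8$ times. By the second event, its first $N_0$ samples contain fewer exits than that. So each of these states has more than $N_0$ samples. In the model, state $i$ therefore moves to its successor with probability $(\delta/w_i)(1+O(n^{-1/2}))$, and to the other two states with probability $O(\delta/n)$.

The polytope $\Delta(\hat P_k)$ is the segment between the stationary distributions $\mu^{\mathsf a}$ and $\mu^{\mathsf b}$ of the two deterministic policies. Conditionally on leaving state $0$, the model of $\mathsf a$ enters states $1,2,3$ with probabilities $p,\frac{1-p}2,\frac{1-p}2$, for some $p\in[1/3,1]$. Computing the expected time per cycle shows that, up to errors $O(\delta+M/\sqrt n)$, the two distributions give states $1,2,3$ the masses
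$$v^{\mathsf a}=\frac{(2p,\ 1+p,\ 4)}{5+3p},\qquad v^{\mathsf b}=\Big(\frac1{20},\ \frac14,\ \frac7{10}\Big).$$
Both give state $0$ a mass in $[\delta/5,\delta/2]$.

*The estimated reward favors $\mathsf a$.* Put $\hat e=\hat r_k+\hat P_kh-h-\frac34$, so that $\langle\mu,\hat r_k\rangle=\frac34+\langle\mu,\hat e\rangle$ on $\Delta(\hat P_k)$. Substituting the estimates gives
$$\hat e(\mathsf a)=\frac{1/(4\delta)-3}{\tilde N_{t_k}(\mathsf a)}\ge0,\qquad \hat e(\mathsf b)\le\frac{-\frac34M\sqrt n+\frac54\sqrt n+\frac14}{\delta\,\tilde N_{t_k}(\mathsf b)}\le-\frac{M}{10\delta\sqrt n}.$$
At states $1,2,3$, the second event gives $|\hat e|\le21/\sqrt n$. Since $\mu^{\mathsf b}(\mathsf b)\ge\delta/5$, a large absolute $M$ ensures $\langle\mu^{\mathsf b}-\mu^{\mathsf a},\hat r_k\rangle\le0$.

*The regularizer favors $\mathsf a$ unless $\mathsf b$ is rare.* Suppose $\mu_k(\mathsf b)>0$. Moving toward $\mu^{\mathsf a}$ is then feasible and does not lower the estimated reward. Optimality of $\mu_k$ therefore forces
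$$\sum_z\big(\mu^{\mathsf b}(z)-\mu^{\mathsf a}(z)\big)\psi(\mu_k(z))\ge0. \tag{21}$$
The learning rate does not appear in this inequality.

Put $\omega=\psi(1/4)-\psi(1/2)>0$. Every mixture $v$ of $v^{\mathsf a}$ and $v^{\mathsf b}$ has $1/20\le v_1\le v_2\le1/4$ and $v_3\ge1/2$. The vector $v^{\mathsf b}-v^{\mathsf a}$ sums to zero, its second entry is nonnegative, and its third entry is at least $1/30$. Hence
$$\sum_{i=1}^3(v^{\mathsf b}_i-v^{\mathsf a}_i)\psi(v_i)=\sum_{i=2}^3(v^{\mathsf b}_i-v^{\mathsf a}_i)\big(\psi(v_i)-\psi(v_1)\big)\le-\frac\omega{30}.$$
The function $\psi$ is uniformly continuous on $[1/40,1]$. So for small $\delta$ and large $n$, states $1,2,3$ contribute at most $-\omega/60$ to (21). The pair $\mathsf a$ contributes at most $0$, and the pair $\mathsf b$ at most $(\delta/2)\psi(\mu_k(\mathsf b))$. Therefore
$$\psi(\mu_k(\mathsf b))\ge\frac{\omega}{30\delta}=\frac{\omega D}{150}>\psi(\varepsilon),$$
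provided $c<\omega/150$. Thus $\mu_k(\mathsf b)<\varepsilon$. Since state $0$ has mass at least $\delta/5$, the claim follows.

**The regret.** Let $J$ be the number of visits to state $0$ in the first $T$ rounds. Every visit but the first follows an exit from state $3$, so the second event gives $J\le\delta T$. Each of the states $1,2,3$ is left at most $J$ times, so the same event gives $T\le3N_0+5J/\delta$. Hence $J\ge\delta T/10$.

By (4), the claim applies whenever the current count of $\mathsf b$ lies in $[2n,4n]$. By the third event, $\mathsf b$ is then played at most $3n$ times in total. So $\mathsf a$ is played at least $\delta T/10-3n\ge\delta T/20$ times. By (2) and (20),
$$\mathrm{Reg}_T\ge c'\gamma T-D\ge c''\sqrt{T/\varepsilon}-D$$
for absolute constants $c',c''>0$. Finally, $\sqrt{T/\varepsilon}\ge1/\varepsilon\ge D/c$, so the term $D$ is absorbed when $c$ is small. ∎

### C.2 The proof of Corollary 1

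**Part (a), sufficiency.** Suppose that $\psi(u)\ge u^{-\zeta}$ for some $\zeta>0$ and all small $u$. Use the constant learning rate $\eta=(m/\epsilon)\sup_uu\psi(u)$, so that $\langle\mu_k,s_k\rangle\le\epsilon$.

Lemma 3 gives $\psi(\mu_k(z))\le4\eta\hat D$. Hence $1/\mu_k(z)$ and $L_k$ are at most some $L=\mathrm{poly}(D,m,1/\epsilon,\ell)$. By (11), $N_{2t}(z)\ge t/(16L)$ for every $z$ once $t\ge C_0LSm\ell^2$.

After polynomially many rounds, (6) therefore gives $\mathrm{Err}_k(\mu)\le\epsilon$ for every $\mu$. Lemma 5 and (10) yield
$$\mathrm{Reg}_T\le20\epsilon T+\mathrm{poly}(D,m,1/\epsilon,\ell).$$
This is at most $21\epsilon T$ for $T\ge\mathrm{poly}(D,m,1/\epsilon)$. Rescaling $\epsilon$ proves sufficiency.

**Part (a), necessity.** Let $c,C$ be the constants of Theorem 2, and put $D(u)=\max\{C,\psi(u)/c\}$. If the limit inferior is zero, then $D(u)=u^{-o(1)}$ along a sequence $u\to0$.

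Along this sequence, apply Theorem 2 with $\varepsilon=u$, $D=D(u)$ and $T=\lceil C/u\rceil$. The regret is at least a fixed fraction of $T$, while $T$ eventually exceeds every polynomial in $D$.

**Part (b).** Let $u$ be small. If $u>c/D(u)$, then $\psi(u)\ge c^2/u$, and we are done. Otherwise apply Theorem 2 with $\varepsilon=u$, $D=D(u)\le c/u$ and $T=\lceil u^{-j}\rceil$. Choose the fixed exponent $j$ so large that the additive term in the assumed guarantee is at most $\sqrt T$. Then
$$c\sqrt{T/u}\le\mathrm{poly}(\log(1/u))\sqrt{D(u)\,T}.$$
Rearranging gives the stated bound on $\psi(u)$. ∎
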